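\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ua}{\underline{a}}
\newcommand{\fa}{\mathfrak{a}}

\title{Equilibrium portfolios for general betweenness preferences:\\ non-existence without a volatility cap and existence with one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
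We ask whether an investor with an implicitly defined, non-homothetic objective has a closed-loop equilibrium strategy. The market is Black--Scholes with constant coefficients, portfolios lie in a convex cone offering a positive risk premium, and strategies are bounded, locally Lipschitz feedbacks. The answer depends on whether portfolio volatility is capped. Without a cap, we construct a smooth betweenness preference, with relative risk aversion between two positive constants, that has no equilibrium in any such market on any horizon. With any finite cap, every betweenness preference satisfying uniform derivative bounds has an equilibrium on every horizon. Its volatility is bounded away from zero, and it is the only equilibrium with this property. Consequently, for some uniformly risk-averse investors the cap binds however large it is.

\noindent\textbf{Mathematics Subject Classification (2020)}: 91G10, 93E20, 35K55\\
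\noindent{\small\textbf{Keywords:}} implicitly defined objective function, betweenness preference, equilibrium strategy, non-existence, portfolio constraint
\end{abstract}

\section{Introduction}
The betweenness preferences of \cite{Chew,Dekel} value a random wealth $X$ by the number $J$ that solves $\E[K(X,J)]=0$. They include expected utility and accommodate the Allais paradox, but they make dynamic choice time-inconsistent. Following \cite{Strotz}, one then looks for an equilibrium among the successive selves of the agent; see \cite{Ekeland,Yong,BKM,HeJiang} for the continuous-time theory.

Liang, Xia and Zhang \cite{LXZ} characterized the closed-loop equilibria of such problems under smoothness assumptions. They found equilibrium portfolios for homothetic preferences, $K(x,z)=F(x/z)$, and proved uniqueness among continuous state-independent strategies. In that case the problem reduces to an ordinary differential equation, which cannot blow up if the relative risk aversion of $F$ has a positive lower bound. Open-loop equilibria for CRRA and CARA betweenness preferences were obtained in \cite{LXY}, and deterministic equilibria for related preferences are studied in \cite{LWXY,LWX}. These works leave open whether Merton's problem \cite{Merton} has an equilibrium for a general betweenness preference, where the portfolio depends on wealth.

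The general theory does not settle this question. With control in the diffusion coefficient, Lei and Pun \cite{LeiPun} proved local well-posedness of equilibrium HJB equations. L\"u, Ma and Wang \cite{LMW1} proved global well-posedness for uniformly elliptic problems whose costs depend on the initial time, and noted that their reduction does not cover dependence on the initial state. In \cite{LMW2} they allow the diffusion to vanish on a fixed set of states, and give a degenerate example with non-exponential discounting that has no continuous equilibrium. In our problem the utility $K(\cdot,J)$ of the current self depends on the state through the unknown $J$, and the riskless portfolio makes the diffusion degenerate at every state.

We prove two theorems. Theorem \ref{thm:no} shows that \emph{an equilibrium may fail to exist on every horizon} for a smooth, increasing and uniformly risk-averse betweenness preference. It excludes all strategies that are admissible in the sense of \cite{LXZ} and assumes no differentiability of the value function. Theorem \ref{thm:yes} shows that \emph{any finite cap on portfolio volatility restores existence on every horizon} for all preferences satisfying uniform derivative bounds, which we call regular. Neither homotheticity nor concavity is needed. Uniqueness holds among all admissible strategies whose volatility is bounded away from zero. In particular, for a given market and horizon, every regular preference has an equilibrium if and only if volatility is capped.

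Several of the tools are borrowed. The first theorem uses the path-switching argument of Karlin and McGregor \cite{KM}. The second starts from a uniformly parabolic auxiliary problem, which we solve by freezing a diagonal term as in \cite{LMW1} and by Kruzhkov's two-point method \cite{Kru}. Its main step is to remove the uniform parabolicity. For this we combine Nash's entropy method \cite{Nash} with a one-dimensional oscillation estimate, related to the small-ball bounds of \cite{AZ}, whose dependence on the ellipticity ratio is polynomial.

Section \ref{sec:model} describes the model. Sections \ref{sec:no} and \ref{sec:yes} treat the problem without and with a cap, and Section \ref{sec:concl} concludes. The appendices contain the classical estimates that we use and the technical proofs.

\section{The model}\label{sec:model}
\subsection{Notation}
Subscripts denote partial derivatives, and $b_\pm=\max\{\pm b,0\}$ for a real number $b$. The parabolic H\"older spaces of bounded functions on $[0,T]\times\R$ are $C^\alpha$ and $C^{2+\alpha}$. The positive constants $c$ and $C$ may change from line to line.

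\subsection{Problem formulation}
The interest rate is zero. There are $d$ stocks, with constant drift $\mu\in\R^d$ and constant invertible volatility matrix $\sigma$. Given a closed convex cone $\mathcal C\subseteq\R^d$ and a \emph{cap} $\bar a\in(0,\infty]$, the portfolio weights are restricted to
\[
\mathbb U=\{u\in\mathcal C:\ \|\sigma^\top u\|\le\bar a\}.
\]
We call $\|\sigma^\top u\|$ the \emph{volatility} of $u$. With one stock, the cap is a limit on leverage. Let $\kappa$ be the projection of $\sigma^{-1}\mu$ onto $\sigma^\top\mathcal C$. We assume throughout that $\theta:=\|\kappa\|>0$ and put $u_*=(\sigma^\top)^{-1}\kappa/\theta$. Then
\begin{equation}\label{sharpe}
u^\top\mu\le u^\top\sigma\kappa\le\theta\|\sigma^\top u\|,\qquad u\in\mathcal C,
\end{equation}
with equality throughout if and only if $u$ is a nonnegative multiple of $u_*$.

As in \cite{LXZ}, a feedback $\bu:[0,T]\times(0,\infty)\to\mathbb U$ is \emph{admissible} if it is bounded, right continuous in $t$, and locally Lipschitz in $x$ uniformly in $t$. The wealth process solves
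\[
dX(t)=X(t)\,\bu^\top(t,X(t))\big(\mu\,dt+\sigma\,dW(t)\big).
\]
It is strong Markov, and $\E_{t,x}[\varphi(\log X(T))]$ is continuous in $(t,x)$ for every Lipschitz function $\varphi$.

\begin{definition}
A \emph{smooth betweenness preference} is a function $K\in C^\infty((0,\infty)^2)$ with $K(x,x)=0$ and $K_x>0>K_z$ that grows at most polynomially in $x$ and $1/x$, locally uniformly in $z$. Its \emph{relative risk aversion} is $\mathcal R=-xK_{xx}/K_x$. Put $k(y,\zeta)=K(e^y,e^\zeta)$. The preference is \emph{regular} if every partial derivative of positive order of $\log k_y$ and of $\log(-k_\zeta)$ is bounded on $\R^2$.
\end{definition}

The objective $J(t,x;\bu)$ is the unique solution of
\[
\E_{t,x}\big[K(X(T),J(t,x;\bu))\big]=0 .
\]
Let $\mathcal D$ be any set of admissible strategies that contains the constant ones. Our results do not depend on its choice.

\begin{definition}
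An admissible $\hat\bu$ is an \emph{equilibrium} if, for all $t<T$, $x>0$ and $\mathbf a\in\mathcal D$,
\[
\limsup_{h\downarrow0}\frac{J(t,x;\bu_{t,h,\mathbf a})-J(t,x;\hat\bu)}{h}\le0,
\]
where $\bu_{t,h,\mathbf a}$ equals $\mathbf a$ on $[t,t+h)$ and $\hat\bu$ at all other times.
\end{definition}
We identify strategies that differ only at $t=T$.

\section{Non-existence of equilibrium strategies}\label{sec:no}
In this section $\bar a=\infty$.

\begin{theorem}\label{thm:no}
There is an absolute constant $C_*$ such that the following hold for every $\delta>0$.
\begin{itemize}
\item[(i)] There is a smooth betweenness preference with
\begin{equation}\label{close}
1\le\mathcal R\le C_*,\qquad |K(x,z)-\log(x/z)|\le\delta|\log(x/z)|,
\end{equation}
that has no equilibrium for any $T>0$ and any $(\mu,\sigma,\mathcal C)$ with $\theta>0$.
\item[(ii)] There is a regular preference satisfying \eqref{close} that has no equilibrium whenever $\theta^2T\ge\delta$.
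\end{itemize}
\end{theorem}

\subsection{The preferences}
Fix a smooth function $\lambda$ with $0\le\lambda'\le1$, $\lambda=0$ on $(-\infty,-1]$ and $\lambda=1$ on $[1,\infty)$. Let $\eps\in(0,1/4]$; it will be chosen as a small absolute constant. Take a smooth, even, convex function $\rho$ with $\rho(\xi)=|\xi|$ for $|\xi|\ge\eps$, and put
\[
v^\pm(\xi)=-\rho(\xi\mp2),\qquad w=v^+-v^-,\qquad v(\xi,z)=v^-(\xi)+\lambda(z)w(\xi).
\]
Then $|w|\le4$ and $0\le w'\le2\cdot\mathbf 1_{[-3,3]}$. The function $V(\xi,z)=v(\xi,z)-v(z,z)$ is concave in $\xi$, and $|V_\xi|\le1$, $|V_z|\le9$.

Let $(\gamma_n)$ be a finite or infinite sequence of positive numbers with $\sum_n\gamma_n\le\eps^2/2$. Put
\[
c_n=1-\sum_{i<n}\gamma_i+\sum_{i>n}\gamma_i,\qquad \eta_n=\gamma_n/c_n\le\eps^2,
\]
and define
\begin{equation}\label{pref}
k(y,\zeta)=y-\zeta+\sum_n\gamma_n\eps\eta_n\,V\Big(\frac{y-2n}{\eps\eta_n},\frac{\zeta-2n}{\eps\eta_n}\Big).
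\end{equation}
On a bounded set all but finitely many terms are affine, so $k$ is smooth. We have $|k_y-1|\le\sum_n\gamma_n$ and $|k_\zeta+1|\le9\sum_n\gamma_n$. At each point at most one term contributes to $k_{yy}$. Hence \eqref{pref} is a smooth betweenness preference, and
\begin{equation}\label{rra}
1\le\mathcal R=1-k_{yy}/k_y\le1+2\|\rho''\|_\infty/\eps .
\end{equation}
It is regular if the sequence is finite.

Informally, the selves at $\xi=2$ and at $\xi=-2$ each dislike risk around their own wealth. As the horizon grows, it first becomes profitable for both to take risk, and only later for either to do so alone. When one of them finally moves, the value must jump. This is incompatible with the continuity of $J$.

\subsection{Consequences of the equilibrium condition}
Suppose that $\hat\bu$ is an equilibrium for \eqref{pref} and that $\eta:=\eta_n$ satisfies $\eta^2\le\theta^2T$ for some $n$. We shall reach a contradiction when $\eps$ is small. In this section $C$ denotes an absolute constant. The symbol $o(1)$ refers to $\eps\to0$ and is uniform in $(\gamma_i)$, $n$, the market, $T$, $\hat\bu$ and the starting point.

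We use the variables
\[
\xi=\frac{\log x-2n}{\eps\eta},\qquad s=\frac{\theta^2(T-t)}{\eta^2}\in[0,1],\qquad j(s,\xi)=\frac{\log J(t,x;\hat\bu)-2n}{\eps\eta}.
\]
For the rest of the section, $z$ denotes a level on the scale of $j$. The function $\tilde k(\xi,z)=k(2n+\eps\eta\xi,2n+\eps\eta z)/(c_n\eps\eta)$ is concave in $\xi$, and $\tilde k_\xi,-\tilde k_z\in[\frac12,2]$. By the choice of $c_n$,
\begin{equation}\label{local}
\tilde k(\xi,z)=G(\xi)-z+\eta V(\xi,z)\qquad\text{for }|z|\le\eps^{-3},
\end{equation}
where $G$ is concave and Lipschitz, and $G(\xi)=\xi$ for $|\xi|\le\eps^{-3}$.

Let $(\Xi_r)_{0\le r\le s}$ be the rescaled equilibrium state started from $(s,\xi)$, and let $\bar\Xi=\Xi_s$ be its terminal value. Put
\[
f(s,\xi,z)=\E_{s,\xi}[\tilde k(\bar\Xi,z)],\qquad \psi(s,\xi)=\E_{s,\xi}[w(\bar\Xi)],\qquad \Phi(s,\xi)=\frac{j(s,\xi)-\xi}{\eta}.
\]
These functions are continuous, and $f(s,\xi,j(s,\xi))=0$. The constant portfolio $\eps\theta\pi u_*$, $\pi\ge0$, has the generator
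\[
\cL^\pi=\eta\big(\pi-\tfrac\eps2\pi^2\big)\partial_\xi+\tfrac12\pi^2\partial_{\xi\xi}.
\]
By \eqref{sharpe}, the drift of $\Xi$ is at most $\eta/(2\eps)\le\eps$. The next lemma is our only use of the equilibrium property.

\begin{lemma}\label{lem:test}
\begin{itemize}
\item[(i)] The function $j$ is nondecreasing in $s$, and $\xi\le j(s,\xi)\le\E_{s,\xi}[\bar\Xi]\le\xi+\eps$.
\item[(ii)] Let $s_0>0$ and $z=j(s_0,\xi_0)$, and let $\varphi$ be smooth with $\varphi(s_0,\xi_0)=0$. Suppose that $f(s,\xi,z)\ge c(s)\varphi(s,\xi)$ for $(s,\xi)$ near $(s_0,\xi_0)$ with $s\le s_0$, where $c(s)\in[\frac12,2]$. Then $\varphi_s\ge\cL^\pi\varphi$ at $(s_0,\xi_0)$ for every $\pi\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Holding no stock for a time $h$ gives the value $j(s-h,\xi)$. Thus the continuous function $j(\cdot,\xi)$ has a nonnegative lower left Dini derivative, and so it is nondecreasing. Also $j(0,\xi)=\xi$. The remaining bounds follow from Jensen's inequality and the bound on the drift.

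(ii) By (i), $f(s,\xi,z)\ge-2|\xi-z|$ everywhere. Use the constant portfolio $\pi$ for a time $h$. The state at the end of this period is Gaussian, so the resulting expectation of $\tilde k(\cdot,z)$ is at least
\[
c(s_0-h)\,h\,(\cL^\pi\varphi-\varphi_s)(s_0,\xi_0)+o(h),\qquad h\downarrow0.
\]
If the bracket were positive, then, since $|\tilde k_z|\le2$, the deviation would raise the value by a positive multiple of $h$.
\end{proof}

The relevant horizons are
\[
s(S)=\frac{S^2}{2\log(1/\eps)},\qquad S>0\text{ fixed}.
\]
The budget constraint limits the premium that can be earned over such a horizon.

\begin{lemma}\label{lem:budget}
Fix $S'>S>0$. If $s\le s(S)$, $\varsigma\le s$ is a stopping time and $\Delta=\Xi_\varsigma-\xi$, then
\[
\eta^{-1}\E_{s,\xi}[\Delta]\le S'\,\E_{s,\xi}\big[(|\Delta|-2)_+\big]+o(1).
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:budget}. \end{proof}

The next two lemmas show that at the horizon $s(3/2)$ the gain $\Phi$ is still small at the origin, while away from the origin it grows with slope greater than one.

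\begin{lemma}\label{lem:pin}
For small $\eps$, $\Phi(s(3/2),0)\le1$.
\end{lemma}
\begin{proof}
Put $U^\pm=G+\eta v^\pm$ and $g^\pm(s,\xi)=\eta^{-1}\big(\E_{s,\xi}[U^\pm(\bar\Xi)]-U^\pm(\xi)\big)$. For $|\xi|\le2$, \eqref{local} gives
\begin{equation}\label{gains}
(1-\lambda(j))g^-+\lambda(j)g^+\ge(1-\eta)\Phi\ge0.
\end{equation}
In particular $g^+(s,2)\ge0$ and $g^-(s,-2)\ge0$. Suppose that $s_0\le s(3/2)$ and that $g^\pm(s,0)\le1/8$ for all $s\le s_0$. We show that then $g^\pm(s_0,0)\le o(1)$.

Start from $(s,2)$ with $s\le s_0$, and stop on reaching $0$ or at maturity. Then $\Delta\ge-2$, so $(|\Delta|-2)_+\le\Delta_+$. Either $\E[\Delta]\le0$, or $0<\E[\Delta]\le\eps$ and hence $\E[\Delta_\pm]\le\frac12\E|\Delta|+\eps$. In both cases, using Lemma \ref{lem:budget} with $S'=7/4$ in the second,
\[
\eta^{-1}\E[\Delta]\le\tfrac78\E|\Delta|+o(1).
\]
The probability of reaching $0$ is at most $\frac12\E|\Delta|$. Moreover,
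\[
U^+(2+\Delta)-U^+(2)\le\Delta+\eta(\eps-|\Delta|).
\]
The strong Markov property therefore gives
\[
0\le g^+(s,2)\le\big(\tfrac78-1+\tfrac1{16}\big)\E|\Delta|+o(1).
\]
Hence $g^+(s,2)$, $\E|\Delta|$ and the probability of reaching $0$ are all $o(1)$. Since $w$ is bounded and Lipschitz, also $g^+(s,2)-g^-(s,2)=\psi(s,2)-w(2)=o(1)$. The same argument applies at $-2$. Thus $g^+$ and $g^-$ are both $o(1)$ at $(s,2)$ and $(s,-2)$ for all $s\le s_0$.

Now start from $(s_0,0)$ and stop on reaching $\{-2,2\}$ or at maturity. By concavity, $U^\pm(\Delta)-U^\pm(0)\le(1\pm\eta)\Delta$. Since $|\Delta|\le2$, Lemma \ref{lem:budget} gives $g^\pm(s_0,0)\le o(1)$.

The functions $g^\pm(\cdot,0)$ are continuous and vanish at $0$. So for small $\eps$ they never reach $1/8$ on $[0,s(3/2)]$, and the lemma follows from \eqref{gains}.
\end{proof}

\begin{lemma}\label{lem:far}
For fixed $S>0$ and $A>3$, $\ \Phi(s(S),\pm A)\ge\frac9{10}S(A-3)-o(1)$.
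\end{lemma}
\begin{proof}
Put $s_1=s(S)$, $b=\frac{19}{20}S/s_1$, $q=\frac1{20}$ and $L=\eps^{-19/20}$. Write $x=|\xi|-3$. For $0\le x\le L$ and $0\le s\le s_1$, define
\[
\underline\Phi=\tfrac9{10}Sx\Big[\frac s{s_1}-\Big(\frac xL\Big)^qe^{q(1+q)b^2s/2}\Big].
\]
Then $\underline\Phi_s-\frac12b^2x^2\underline\Phi_{\xi\xi}=\frac{18}{19}bx$. Also $\underline\Phi\le0\le\Phi$ when $s=0$, $x=0$ or $x=L$.

Suppose that $\Phi-\underline\Phi$ has a negative minimum, and let $z$ be the value of $j$ at a minimum point. At that point $\underline\Phi>0$, which forces $|\underline\Phi_\xi|\le2S$. Near $z$, the function $\lambda$ is constant and $v^\pm$ are affine. Hence $f(s,\xi,z)=(1\mp\eta)(j(s,\xi)-z)$ near the minimum point. Lemma \ref{lem:test}(ii), with $\varphi=\xi+\eta\underline\Phi-\text{const}$ and $\pi=bx$, gives
\[
\tfrac{18}{19}bx\ge bx\big(1-\tfrac12\eps bx\big)(1+\eta\underline\Phi_\xi).
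\]
This is false for small $\eps$, because $\eps bL\to0$. So $\Phi\ge\underline\Phi$. Finally, $e^{(1+q)b^2s_1/2}=L^{399/400}$, so for fixed $x$ and $s=s_1$ the bracket tends to $1$.
\end{proof}

Next we show that, once the gain at the origin is large, $\psi$ is nearly constant on $[-2,2]$. Put
\[
m(s)=\big(1+\E_{s,-2}[(\bar\Xi-3)_+]\big)^{-1}\le1.
\]

\begin{lemma}\label{lem:mix}
For $\xi,\xi'\in[-2,2]$,
\begin{equation}\label{mix}
|\psi(s,\xi')-\psi(s,\xi)|\le48\,m(s)\,|j(s,\xi')-j(s,\xi)|.
\end{equation}
Moreover, for fixed $S\ge1$ and small $\eps$, we have $m(s)\Phi(s,0)\le64S$ for all $s\le s(S)$.
\end{lemma}
\begin{proof}
Let $\xi<\xi'$, and put $P(x)=\PP_{s,\xi}(\bar\Xi>x)$ and $D(x)=\PP_{s,\xi'}(\bar\Xi>x)-P(x)$. Take independent copies $\Xi,\Xi'$ started from $\xi,\xi'$, and let $x<x'$. If the paths do not meet, the event $\{\bar\Xi>x',\bar\Xi'>x\}$ implies $\{\bar\Xi>x,\bar\Xi'>x'\}$. On the set where the paths meet, the two events have the same probability, by the strong Markov property. Hence
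\[
D(x)P(x')\le P(x)D(x').
\]
Letting $x\to-\infty$ shows that $D\ge0$. Integrating over $x\in[-3,3]$ and $x'>3$ gives
\[
(m^{-1}-1)\int_{-3}^3D\le6\int_3^\infty D.
\]
Therefore
\[
0\le\psi(s,\xi')-\psi(s,\xi)=\int w'D\le12\,m(s)\int_\R D.
\]
With $z=j(s,\xi)$ we also have
\[
\tfrac12\int_\R D\le\int_\R\tilde k_\xi(x,z)D(x)\,dx=f(s,\xi',z)\le2\big(j(s,\xi')-z\big).
\]
This proves \eqref{mix}.

For $(\xi,\xi')=(-2,0)$ the last display gives $\int D\le12$, and so $\E_{s,0}[\bar\Xi_+]\le m^{-1}+14$. Since $\E_{s,0}[\bar\Xi]\ge0$, Lemma \ref{lem:test}(i) and Lemma \ref{lem:budget} yield
\[
\Phi(s,0)\le2S\,\E_{s,0}|\bar\Xi|+1\le4S(m^{-1}+14)+1\le64S/m.\qedhere
\]
\end{proof}

When $\psi$ is nearly constant, the availability of arbitrarily large positions forces an approximate concavity.

\begin{lemma}\label{lem:conc}
There is an absolute constant $C_1\ge1$ with the following property. Fix $A>3$ and $m_0\in(0,1]$, and let $\eps$ be small. If $s_0\in(0,1]$ and $m\le m_0$ on a left neighborhood of $s_0$, then
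\[
\Phi(s_0,0)\ge\min\{\Phi(s_0,A),\Phi(s_0,-A)\}-(1+C_1m_0)A-C_1.
\]
\end{lemma}
\begin{proof}
Put $\psi_0=\psi(s_0,0)$ and $\nu(z)=z+\eta\big(v(z,z)-\lambda(z)\psi_0\big)$. Then $|\nu'-1|\le9\eta$, and $|\nu''|\le C$ on $[-\frac32,\frac32]$. Subtracting $f(s,\xi,j)=0$ from $f(s,\xi,z)$ and using \eqref{local}, we get
\begin{equation}\label{fid}
f(s,\xi,z)=\nu(j)-\nu(z)-\eta\big(\lambda(j)-\lambda(z)\big)(\psi-\psi_0).
\end{equation}
The function $\Omega=(\nu(j)-\xi)/\eta$ differs from $\Phi-|\xi|$ by at most $C$. Let $\omega(\xi)=C_2m_0\sqrt{1+\xi^2}$, where $C_2$ is an absolute constant chosen below. It suffices to show that $\Omega(s_0,\cdot)-\omega$ attains its minimum over $[-A,A]$ at an endpoint.

Suppose that it does not. Choose $h\in(0,s_0)$ so that $m(s)\le m_0$ and $|\psi(s,0)-\psi_0|\le m_0$ on $[s_0-h,s_0]$. For large $N$, the function $\Omega-\omega+N(s-s_0)^2$ attains its minimum over $[s_0-h,s_0]\times[-A,A]$ at a point $(\bar s,\bar\xi)$ with $\bar s>s_0-h$ and $|\bar\xi|<A$. Put $z=j(\bar s,\bar\xi)$. Then
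\[
Z:=\nu(j)-\nu(z)\ \ge\ \varphi_0:=\xi+\eta\omega(\xi)-\eta N(s-s_0)^2-\text{const},
\]
and both sides vanish at $(\bar s,\bar\xi)$. If $|z|>1$, then \eqref{fid} gives $f=Z\ge\varphi_0$ near this point.

If $|z|\le1$, then $|\bar\xi|<2$. For each $s$ choose $\xi_s\in[-2,2]$ with $j(s,\xi_s)=z$, and put $e(s)=\psi(s,\xi_s)-\psi_0$. By \eqref{mix} and Taylor's formula, near $(\bar s,\bar\xi)$ we have
\[
|e(s)|\le Cm_0,\qquad|\psi-\psi_0-e(s)|\le Cm_0|Z|,\qquad\Big|\lambda(j)-\lambda(z)-\frac{\lambda'(z)}{\nu'(z)}Z\Big|\le CZ^2.
\]
Let $c(s)=1-\eta e(s)\lambda'(z)/\nu'(z)$, which lies in $[\frac12,2]$. Then \eqref{fid} gives, near $(\bar s,\bar\xi)$,
\[
f\ge c(s)\big(Z-C\eta m_0Z^2\big)\ge c(s)\big(\varphi_0-C\eta m_0\varphi_0^2\big).
\]

In either case we apply Lemma \ref{lem:test}(ii), divide by $\eta\pi^2$ and let $\pi\to\infty$. For small $\eps$ we have $|1+\eta\omega'|\le2$, and we obtain
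\[
C_2m_0(1+\bar\xi^2)^{-3/2}=\omega''(\bar\xi)\le2\eps+Cm_0\mathbf 1_{\{|\bar\xi|\le2\}},
\]
with $C$ independent of $C_2$. This is false if $C_2=2\cdot5^{3/2}C$ and $\eps$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:no}]
Choose the absolute constants
\[
S=\tfrac{10}9(2+C_1),\qquad m_0=\frac1{10C_1},\qquad M=\frac{128S}{m_0},\qquad A=4(M+3S+C_1+2),
\]
and then take $\eps$ small. Lemma \ref{lem:far} and Lemma \ref{lem:conc}, the latter with $1$ in place of $m_0$, give
\[
\Phi(s(S),0)\ge\tfrac9{10}S(A-3)-1-(1+C_1)A-C_1>M.
\]
By Lemma \ref{lem:pin} and continuity, $\Phi(s_0,0)=M$ for some $s_0\in(s(3/2),s(S))$. By Lemma \ref{lem:mix}, $m\le m_0$ near $s_0$. Since $\Phi$ is nondecreasing in $s$, Lemma \ref{lem:far} with $3/2$ in place of $S$ and Lemma \ref{lem:conc} give
\[
M\ge\tfrac{27}{20}(A-3)-1-\tfrac{11}{10}A-C_1>M.
\]
This is a contradiction. Hence, for this $\eps$, the preference \eqref{pref} has no equilibrium as soon as $\eta_n^2\le\theta^2T$ for some $n$.

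Let $\gamma=\min\{\delta,\eps^2/2\}$. For (i), take $\gamma_n=2^{-n}\gamma$ for $n\ge1$, so that $\eta_n\to0$. For (ii), take the single term $\gamma_1=\eta_1=\gamma$. The bounds \eqref{close} follow from \eqref{rra} and $|k_y-1|\le\gamma$.
\end{proof}

\section{Equilibrium strategies under a cap}\label{sec:yes}
We call an admissible strategy \emph{nondegenerate} if its volatility is bounded away from zero on $[0,T)\times(0,\infty)$.

\begin{theorem}\label{thm:yes}
Let $K$ be regular and $T>0$. If $\bar a<\infty$, there is exactly one nondegenerate equilibrium. It is a scalar multiple of $u_*$, and it is Lipschitz in $\log x$ and H\"older continuous in $t$. If $\bar a=\infty$, there is at most one nondegenerate equilibrium.
\end{theorem}

We first impose an artificial floor $\ua\in(0,\bar a)$ on the volatility. We then show that a sufficiently low floor is never reached.

\subsection{The problem with a floor}
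Let $\bar a<\infty$, $\tau=T-t$ and $y=\log x$. From now on we write
\[
\cL^a=\tfrac12a^2(\partial_{yy}-\partial_y)+\theta a\,\partial_y,\qquad H(R)=\max_{a\in[\ua,\bar a]}\big(\theta a-\tfrac12a^2R\big).
\]
The unique maximizer $\fa(R)$ equals $\bar a$ for $R\le\theta/\bar a$, equals $\ua$ for $R\ge\theta/\ua$, and equals $\theta/R$ in between. It is Lipschitz, and $H'=-\fa^2/2$. We fix an exponent $\alpha$ small enough for the estimates in Appendix \ref{app:est}.

A \emph{profile} is a measurable function $a:[0,T]\times\R\to[\ua,\bar a]$ that is locally H\"older in $y$, uniformly in $\tau$. Given a profile, let $f(\tau,y,\zeta)$ solve $f_\tau=\cL^af$ with $f(0,\cdot,\cdot)=k$, and put
\[
\beta=\frac{f_{\zeta\zeta}}{f_\zeta}-2\frac{f_{y\zeta}}{f_y},\qquad k_0(\zeta)=k_y(\zeta,\zeta).
\]

\begin{lemma}\label{lem:f}
\begin{itemize}
\item[(i)] We have $f_y>0>f_\zeta$. For each $i$, the ratios $\partial_\zeta^if_y/f_y$ and $\partial_\zeta^if_\zeta/f_\zeta$ are bounded by constants depending only on $K$ and $i$. In particular $|\beta|\le C_0$, where $C_0>0$ depends only on $K$.
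\item[(ii)] On each strip $|y-\zeta|\le r$, the functions $f_y/k_0$ and $-f_\zeta/k_0$ are bounded away from zero, and $\partial^i_\zeta f/k_0$ and $\partial^i_\zeta f_y/k_0$ are bounded in $C^\alpha$. These bounds may depend on $\ua$, but they are the same for all profiles.
\item[(iii)] The equation $f(\tau,y,j)=0$ has a unique solution $j(\tau,y)$, and $j-y$ is bounded.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{app:f}. \end{proof}

The relative risk aversion of the current self is $R=1-f_{yy}/f_y$, evaluated at $\zeta=j(\tau,y)$. We call a profile \emph{consistent} if $a=\fa(R)$ for $\tau>0$. Put $p=j_y$ and $B=p\,\beta(\tau,y,j)$. Differentiating $f(\tau,y,j)=0$ gives
\begin{equation}\label{R}
R=1-p_y/p-B.
\end{equation}
For a consistent profile it also gives $j_\tau=pH(R)$, that is,
\begin{equation}\label{bell}
j_\tau=\max_{a\in[\ua,\bar a]}\big\{\cL^aj+\tfrac12a^2Bj_y\big\},\qquad j(0,y)=y.
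\end{equation}

\begin{lemma}\label{lem:grad}
Suppose that $j-y\in C^{2+\alpha}$ and that $j$ solves \eqref{bell} for some function $B$ with $|B|\le C_0|j_y|$. Then $1/N\le j_y\le N$, where $N$ depends only on $C_0$, $\theta$, $\bar a$ and $T$.
\end{lemma}
\begin{proof} See Appendix \ref{app:grad}. \end{proof}

\begin{lemma}\label{lem:floor}
There is exactly one consistent profile. It belongs to $C^\alpha$ and is Lipschitz in $y$. Moreover, $j-y$ and $j_y$ belong to $C^{2+\alpha}$.
\end{lemma}
\begin{proof} See Appendix \ref{app:floor}. \end{proof}

\subsection{Removing the floor}
The floor is reached only where $R\ge\theta/\ua$. We therefore need a bound on $R$ that grows more slowly than $1/\ua$. It comes from the following estimate for a triangular system.

\begin{lemma}\label{lem:key}
Let $D:[0,T]\times\R\to[\Lambda^{-2},C_1]$ be H\"older continuous and Lipschitz in $\xi$. Let $q$ and $Q$ be bounded continuous weak solutions, with bounded $\xi$-derivatives, of
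\[
q_\tau=\big(D(q_\xi+g_1)\big)_\xi,\qquad Q_\tau=\big(D(Q_\xi+g_2)\big)_\xi,\qquad Q(0,\cdot)=0.
\]
Suppose that
\[
|q|+|g_1|+|q_\xi(0,\cdot)|\le C_1,\qquad|g_2|\le C_1(1+|Q|+|q_\xi|).
\]
Then $\|Q\|_\infty\le C\Lambda^{3/4}$ for $\Lambda\ge\Lambda_0$, where $C$ and $\Lambda_0$ depend only on $C_1$ and $T$.
\end{lemma}
\begin{proof} See Appendix \ref{app:key}. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm:yes}]
\emph{Existence.} Take the consistent profile. By Lemma \ref{lem:grad}, we may use the value $\xi=j(\tau,y)$ itself as the space variable. Then $\partial_y$ becomes $p\,\partial_\xi$, and $\partial_\tau$ becomes $\partial_\tau+pH(R)\partial_\xi$. Put $D=\frac12a^2p^2$ and $Q=-p_\xi$, and let $\beta$ now denote the value of $\beta$ on the diagonal $\zeta=\xi$. Formula \eqref{R} and the equations $p_\tau=(pH(R))_y$ and $f_\tau=\cL^af$ become
\begin{equation}\label{hodo}
R=1+Q-\beta p,\qquad p_\tau=-DR_\xi,\qquad f_\tau=D(f_{\xi\xi}-\beta f_\xi).
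\end{equation}

Let $\phi=\log(-f_\zeta)$, $\Psi(\tau,\xi)=\phi(\tau,\xi,\xi)$ and $q=\Psi_\xi$. On the diagonal $f=0$, and so $f_\xi=-f_\zeta$ there. By Lemma \ref{lem:f}(i), the diagonal values of $\phi_\xi$, $\phi_\zeta$, $\phi_{\xi\zeta}$ and $\phi_{\zeta\zeta}$ are therefore bounded in terms of $K$ alone. On the diagonal we also have $q=\phi_\xi+\phi_\zeta$ and $\beta=2q-\phi_\zeta$. The last equation in \eqref{hodo} gives
\[
\Psi_\tau=D(\Psi_{\xi\xi}+g_1),\qquad g_1=\phi_\xi^2-\beta\phi_\xi-2\phi_{\xi\zeta}-\phi_{\zeta\zeta}.
\]
The first two equations give
\[
Q_\tau=\big(D(Q_\xi+g_2)\big)_\xi,\qquad g_2=\beta Q-p\,(2q_\xi-\phi_{\xi\zeta}-\phi_{\zeta\zeta}).
\]
At $\tau=0$ we have $Q=0$, and $q_\xi$ is bounded because $K$ is regular. Thus Lemma \ref{lem:key} applies with $\Lambda=\sqrt2N/\ua$ and with $C_1$ independent of $\ua$. For small $\ua$ it yields
\[
R\le C\ua^{-3/4}<\theta/\ua .
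\]

Hence $a=\theta/\max\{R,\theta/\bar a\}$. The strategy $\hat\bu=a\,u_*$ is admissible and nondegenerate. By \eqref{sharpe},
\begin{equation}\label{foc}
\hat\bu(t,x)\ \text{ maximizes }\ u^\top\mu-\tfrac12R\,\|\sigma^\top u\|^2\ \text{ over }\mathbb U .
\end{equation}
In the original variables, $f$ and its derivatives $f_t$, $f_x$, $f_{xx}$ are jointly continuous and of polynomial growth, locally uniformly in $z$, and $f_z<0$. Under these conditions, \cite[Theorem 3.4]{LXZ} states that $\hat\bu$ is an equilibrium if and only if
\[
f_t+u^\top\mu\,xf_x+\tfrac12\|\sigma^\top u\|^2x^2f_{xx}\le0\qquad\text{at }z=J(t,x;\hat\bu),\ \text{for all }u\in\mathbb U.
\]
The left side vanishes at $u=\hat\bu(t,x)$, so this condition is \eqref{foc}.

\emph{Uniqueness.} Let $\bar a\le\infty$, and let $\hat\bu$ be a nondegenerate equilibrium. Define $f$, $j$ and $R$ from $\hat\bu$. By (A1) and (A2) in Appendix \ref{app:est}, $f_y$ is positive and $f_y$, $f_{yy}$ are continuous for $t<T$. Deviate to a constant $u$ for a time $h$. By It\^o's formula and the right continuity of $\hat\bu$, the expectation of $K(\cdot,J(t,x;\hat\bu))$ under the deviation is
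\[
h f_y\Big[\big(u^\top\mu-\tfrac12R\|\sigma^\top u\|^2\big)-\big(\hat\bu^\top\mu-\tfrac12R\|\sigma^\top\hat\bu\|^2\big)\Big]+o(h).
\]
If the bracket were positive, $J$ would rise by a positive multiple of $h$. So \eqref{foc} holds, and by \eqref{sharpe} $\hat\bu$ is a multiple of $u_*$. Given two nondegenerate equilibria, choose $\ua$ below both volatilities. If $\bar a=\infty$, also choose a finite cap above both. The two volatilities are then consistent profiles, and they coincide by Lemma \ref{lem:floor}.
\end{proof}

\subsection{Applications}
\begin{corollary}\label{cor:bind}
Fix a market and a horizon. There is a regular preference with $1\le\mathcal R\le C_*$ such that, for every $\bar a<\infty$, the volatility of the nondegenerate equilibrium equals $\bar a$ at some point $(t,x)$.
\end{corollary}
\begin{proof}
Take the preference of Theorem \ref{thm:no}(ii) with $\delta=\theta^2T$. If $a<\bar a$ everywhere, then $R>0$ and $a=\theta/R$. So \eqref{foc} holds with $\mathcal C$ in place of $\mathbb U$. By \cite[Theorem 3.4]{LXZ}, the strategy is an equilibrium without a cap, which is impossible.
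\end{proof}

Every local utility $K(\cdot,z)$ of this investor is at least as risk averse as the logarithm, whose optimal volatility is $\theta$. The arbitrarily large positions come from the interaction between the selves.

\begin{example}[CRRA betweenness preferences]
Let $K(x,z)=F(x/z)$, where $F$ is smooth, $F(1)=0$ and $F'>0>F''$. This preference is regular exactly when $y\mapsto e^yF''(e^y)/F'(e^y)$ is bounded together with all its derivatives. This holds for the weighted utility and the mixed CRRA utility of \cite{LXZ}. For $\mathbb U=\mathcal C$, the state-independent equilibrium found there is nondegenerate. By Theorem \ref{thm:yes}, it is the only nondegenerate equilibrium, even when dependence on wealth is allowed.
\end{example}

\section{Conclusions}\label{sec:concl}
Smoothness and uniform risk aversion do not guarantee that Merton's problem with a betweenness preference has a closed-loop equilibrium, even on a short horizon. For regular preferences and constant coefficients, any finite volatility cap gives an equilibrium on every horizon, and it is unique among nondegenerate strategies. We have not excluded additional equilibria whose volatility has infimum zero.

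\begin{appendices}

\section{Parabolic estimates}\label{app:est}
We use the following classical results. The coefficients $A\ge c>0$ and $b$ are bounded, and all data and solutions grow at most exponentially.

\begin{itemize}
\item[(A1)] \emph{Schauder estimates} \cite{Friedman,Lieberman}. Consider $u_\tau=Au_{yy}+bu_y+g$ with $A,b\in C^\alpha$. The Cauchy problem is uniquely solvable and satisfies the local and global $C^{2+\alpha}$ estimates. If $u(\tau_0,\cdot)=0$ and $|g|\le\delta e^{C|y-y_0|}$, then $u$ and $u_y$ have $C^\alpha$ norm $O(h^{(1-\alpha)/2}\delta)$ on $[\tau_0,\tau_0+h]\times\{|y-y_0|\le r\}$. If $g=0$ and the coefficients are only measurable in $\tau$ and locally H\"older in $y$, uniformly in $\tau$, then $u_y$ and $u_{yy}$ are still jointly continuous for $\tau>0$ \cite{Knerr}.

\item[(A2)] \emph{Nash--Aronson estimates} \cite{Nash,Aronson}. The equation $u_\tau=(Au_y+bu)_y$ with measurable coefficients has a fundamental solution with two-sided Gaussian bounds. Solutions with locally Lipschitz data satisfy local H\"older estimates up to $\tau=0$. The exponent and the constants depend only on $T$ and the bounds on the coefficients.

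\item[(A3)] \emph{Bellman equations} \cite{Wang,Lieberman}. If $\alpha$ is small and $B\in C^\alpha$, then \eqref{bell} has a unique viscosity solution with $j-y$ bounded. The $C^{2+\alpha}$ norm of $j-y$ is bounded in terms of $\|B\|_{C^\alpha}$, $\ua$, $\bar a$, $\theta$ and $T$.

\item[(A4)] \emph{Total positivity} \cite{KM}. The transition densities of a nondegenerate one-dimensional diffusion started from two points $\xi_1<\xi_2$ have a nondecreasing ratio $\Gamma_2/\Gamma_1$.
\end{itemize}

\section{Some proofs}

\subsection{Proof of Lemma \ref{lem:budget}}\label{app:budget}
In the rescaled time, the stochastic exponential of $-\kappa^\top W$ is $e^{-\eta N_r}$, where $N_r-\eta r/2$ is a standard Brownian motion. By \eqref{sharpe}, its product with wealth is a supermartingale. Hence $\E[e^{-\eta N_\varsigma}(e^{\eps\eta\Delta}-1)]\le0$, and so
\[
\eta^{-1}\E[\Delta]\le\E\int_0^\Delta\frac{1-e^{\eta(\eps x-N_\varsigma)}}{\eta}\,dx .
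\]
Put $N^*=\max_{r\le s(S)}|N_r|$ and $N^\sharp=(e^{\eta N^*}-1)/\eta$. Treating the two signs of $\Delta$ separately, we bound the integral by
\[
\int_0^{|\Delta|}(N^\sharp-\eps x)_+\,dx\le2N^\sharp+S'(|\Delta|-2)_++\frac{(N^\sharp-S')_+^2}{2\eps}.
\]
Fix $S''\in(S,S')$. The Gaussian tail of $N^*$ gives $\E[N^\sharp]=o(1)$ and
\[
\E\big[(N^\sharp-S')_+^2\big]=O\big(e^{-(S'')^2/(2s(S))}\big)=O\big(\eps^{(S''/S)^2}\big)=o(\eps).
\]
The lemma follows.

\subsection{Proof of Lemma \ref{lem:f}}\label{app:f}
Since $K$ is regular, the bounds in (i) hold at $\tau=0$. Moreover, $k_y/k_0$ and $-k_\zeta/k_0$ lie between $e^{-C|y-\zeta|}$ and $e^{C|y-\zeta|}$. Each $\partial_\zeta^if$ solves $u_\tau=\cL^au$, and each $\partial^i_\zeta f_y$ solves
\[
u_\tau=\big(\tfrac12a^2u_y+(\theta a-\tfrac12a^2)u\big)_y .
\]
Both equations preserve positivity, which proves (i).

In (ii), the claims about $f_y$ and its $\zeta$-derivatives follow from (A2). Next, $\partial_\zeta^if$ is the expectation of $\partial_\zeta^ik$ along a diffusion $Y$ with bounded coefficients. This gives the upper bounds and the lower bound on $-f_\zeta$. Together with the bound on $\partial^i_\zeta f_y$, it also gives H\"older continuity in $\tau$ with exponent $1/2$.

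Finally,
\[
1-e^{-C(y-\zeta)}\le Ck/k_0\le e^{C(y-\zeta)}-1.
\]
So $f(\tau,y,\cdot)$ has a zero, which lies between $-C^{-1}\log\E[e^{-CY(T)}]$ and $C^{-1}\log\E[e^{CY(T)}]$. This proves (iii).

\subsection{Proof of Lemma \ref{lem:grad}}\label{app:grad}
Put
\[
F^\pm(p,r)=\max_{a\in[\ua,\bar a]}\big\{(\theta a-\tfrac12a^2)p+\tfrac12a^2(r\pm C_0p^2)\big\}.
\]
Then $F^-(j_y,j_{yy})\le j_\tau\le F^+(j_y,j_{yy})$. Comparison with $y+\tau F^\pm(1,0)$ gives $|j-y|\le M$, with $M$ independent of $\ua$.

Let $h_0=2M+1$ and $\omega^\pm(h)=\pm C_0^{-1}\log(1\pm c^\pm h)$. Choose $c^\pm>0$ so that $\omega^\pm(h_0)=h_0\pm2M$. On the strip $0\le y'-y\le h_0$, consider the bounded functions
\[
Z^\pm(\tau,y,y')=\pm\big(j(\tau,y')-j(\tau,y)-\omega^\pm(y'-y)\big).
\]
They are nonpositive on the two edges of the strip. They are also nonpositive at $\tau=0$, because $\omega^+$ is concave and $\omega^-$ is convex.

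For $\omega=\omega^\pm$ we have $\omega''=\mp C_0(\omega')^2$, and hence $F^\pm(\omega',\omega'')=F^\mp(\omega',-\omega'')$. The functions $F^\pm$ are locally Lipschitz and nondecreasing in $r$. Subtracting the inequalities for $j$ at $y'$ and at $y$, we find that $Z=Z^\pm$ satisfies
\[
Z_\tau\le A_1Z_{yy}+A_2Z_{y'y'}+b\cdot\nabla Z,
\]
with bounded coefficients and $A_1,A_2\ge0$. The maximum principle gives $Z^\pm\le0$. Letting $y'\downarrow y$ yields $c^-/C_0\le j_y\le c^+/C_0$.

\subsection{Proof of Lemma \ref{lem:floor}}\label{app:floor}
In this proof the constants may depend on $\ua$.

\paragraph{Existence.} Let $N$ be the constant of Lemma \ref{lem:grad}, and let
\[
\mathcal B=\{B:\ |B|\le C_0N,\ \|B\|_{C^\alpha}\le M\}.
\]
This set is convex, and it is compact for locally uniform convergence. Given $B\in\mathcal B$, solve \eqref{bell} by (A3). With $a$ a measurable maximizer, $p=j_y$ is a weak solution of
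\[
p_\tau=\big(\tfrac12a^2p_y+(\theta a+\tfrac12a^2(B-1))p\big)_y,\qquad p(0,\cdot)=1.
\]
By (A2), $p$ is bounded away from zero, and $p$ and $j-y$ are bounded in $C^\alpha$, with bounds independent of $M$. In particular the maximizer is $a=\fa(1-p_y/p-B)$, which is a profile in $C^\alpha$. Form $f$ and $\beta$ from this profile, and put
\[
B^\sharp=\beta(\tau,y,j)\min\{p,N\}.
\]
By Lemma \ref{lem:f}, $|B^\sharp|\le C_0N$, and $\|B^\sharp\|_{C^\alpha}$ is bounded independently of $M$. So $B\mapsto B^\sharp$ maps $\mathcal B$ into itself for large $M$. It is continuous by the uniform estimates and the uniqueness in (A1) and (A3). The Schauder--Tychonoff theorem gives a fixed point. At the fixed point Lemma \ref{lem:grad} gives $p\le N$, and so $B=p\,\beta(\tau,y,j)$.

It remains to check that $e=f(\tau,y,j)$ vanishes. Since $j_\tau-\cL^aj=\frac12a^2\beta p^2$, we have
\[
e_\tau-\cL^ae=\tfrac12a^2\big(f_\zeta\beta p^2-2f_{y\zeta}p-f_{\zeta\zeta}p^2\big)=-a^2p\,\frac{f_{y\zeta}}{f_y}\,e_y .
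\]
The coefficients are bounded, $e$ grows at most exponentially, and $e(0,\cdot)=0$. So $e=0$, and by \eqref{R} the profile is consistent.

\paragraph{Regularity.} Take any consistent profile. Lemma \ref{lem:f} shows that $B\in C^\alpha$ and that $p=-f_y/f_\zeta$ is bounded away from zero. By (A3), $j-y\in C^{2+\alpha}$, and so $a\in C^\alpha$. Then (A1) gives $B_y\in C^\alpha$. Write \eqref{bell} as
\begin{equation}\label{Fform}
j_\tau=F(j_y,j_{yy},B),\qquad F(p,r,B)=pH(1-B-r/p).
\end{equation}
For $p>0$ the gradient of $F$ is locally Lipschitz, and $F_r\ge\ua^2/2$. Hence the difference quotients of $j$ in $y$ solve linear equations whose coefficients and sources are bounded in $C^\alpha$. By (A1), $p\in C^{2+\alpha}$. Therefore $R$ and $a$ are Lipschitz in $y$.

\paragraph{Uniqueness.} Suppose that two consistent profiles $a$ and $\tilde a$ agree up to time $\tau_0$. Let $\delta$ be the supremum of $|a-\tilde a|$ over $[\tau_0,\tau_0+h]\times\R$. The function $\partial^i_\zeta(f-\tilde f)/k_0$ vanishes at $\tau_0$. Applying $\partial_\tau-\cL^a$ to it gives a source bounded by $C\delta e^{C|y-\zeta|}$. By (A1), this function and its $y$-derivative have $C^\alpha$ norm at most $Ch^{(1-\alpha)/2}\delta$ on each strip $|y-\zeta|\le r$.

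By Lemma \ref{lem:f}(ii) and the mean value formula in $\zeta$, the same bound holds for $j-\tilde j$, and then for $B-\tilde B$. Subtracting the two equations \eqref{Fform} and using (A1), we obtain
\[
\delta\le C\|j-\tilde j\|_{C^{2+\alpha}}+C\|B-\tilde B\|_\infty\le C\|B-\tilde B\|_{C^\alpha}\le Ch^{(1-\alpha)/2}\delta .
\]
Thus $\delta=0$ for a small $h$ that does not depend on $\tau_0$. Finitely many such steps cover $[0,T]$.

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
After rescaling $\xi$ we may assume that $D\le1$. Put $\ell=\log\Lambda$, and let $\Lambda$ be large. For a point $(\tau_0,\xi_0)$, let $\Gamma$ be the kernel such that
\[
u(\tau_0,\xi_0)=\int u(\tau_0-h,\xi)\,\Gamma(h,\xi)\,d\xi
\]
for solutions of $u_\tau=(Du_\xi)_\xi$. It is the transition density of a diffusion and satisfies $\Gamma_h=(D\Gamma_\xi)_\xi$. Functions paired with $\Gamma(h,\cdot)$ are evaluated at time $\tau_0-h$, and all ranges of $h$ are intersected with $[0,\tau_0]$. Duhamel's formula reads
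\begin{equation}\label{duh}
q(\tau_0,\xi_0)=\int q\,\Gamma(h,\cdot)-\int_0^h\!\!\int Dg_1\Gamma_\xi,
\end{equation}
and the same holds for $Q$ and $g_2$.

\paragraph{Step 1: tails and overlap.} Fix $h$ and $x\in\R$. Solve $\chi_\tau=D\chi_{\xi\xi}$ from the datum $(\xi-x)_+$ at time $\tau_0-h$, and let $\chi(\xi)$ denote the solution at time $\tau_0$. Then $\chi'(\xi_0)=\int_x^\infty\Gamma(h,\cdot)$, and $\chi$ is convex by (A4). The solutions with the constant coefficients $\Lambda^{-2}$ and $1$ are convex, so they are a subsolution and a supersolution. Hence $e(\xi)=\chi(\xi)-(\xi-x)_+$ satisfies
\begin{equation}\label{call}
0\le e(\xi)\le C\sqrt h\,\exp\Big(-\frac{(\xi-x)^2}{4h}\Big),\qquad e(x)\ge\frac{c\sqrt h}{\Lambda}.
\end{equation}
Bounding $\chi'$ by the slopes of chords of length $\sqrt h$, we get
\begin{equation}\label{tail}
\int_{|\xi-\xi_0|>r\sqrt h}\Gamma(h,\xi)\,d\xi\le C\exp(-r^2/8).
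\end{equation}

Now let $0<\xi_2-\xi_1\le\sqrt h/\Lambda^2$, and suppose that $\chi'(\xi_2)-\chi'(\xi_1)\ge1-\epsilon$. Then $\chi'\le\epsilon$ to the left of $\xi_1$, and $\chi'\ge1-\epsilon$ to the right of $\xi_2$. Integrate $e'$ over $[x-\ell\sqrt h,x]$ if $x\le\xi_2$, and over $[x,x+\ell\sqrt h]$ otherwise. By \eqref{call},
\[
c/\Lambda\le C\exp(-\ell^2/4)+\epsilon\ell+\Lambda^{-2}.
\]
This fails for $\epsilon=c/(2\Lambda\ell)$, and we fix this value of $\epsilon$. Let $\Gamma_1,\Gamma_2$ be the kernels with poles $\xi_1,\xi_2$. By (A4), $\Gamma_2-\Gamma_1$ changes sign once. Since $x$ was arbitrary, we conclude that
\begin{equation}\label{tv}
\tfrac12\int|\Gamma_2(h,\cdot)-\Gamma_1(h,\cdot)|\le1-\epsilon .
\end{equation}

\paragraph{Step 2: entropy.} Nash's inequality $\|\Gamma\|_2^6\le C\|\Gamma_\xi\|_2^2$ gives
\begin{equation}\label{l2}
\|\Gamma(h,\cdot)\|_2^2\le C\Lambda h^{-1/2}.
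\end{equation}
By Jensen's inequality, the entropy $-\int\Gamma\log\Gamma$ is at least $\frac12\log h-C\ell$. By \eqref{tail} the variance of $\Gamma$ is at most $Ch$, so the entropy is at most $\frac12\log h+C$. Its rate of increase is $\int D\Gamma_\xi^2/\Gamma$. Therefore
\begin{equation}\label{ent}
\int_{h'}^h\!\int\frac{D\Gamma_\xi^2}{\Gamma}\le\frac12\log\frac h{h'}+C\ell,\qquad\int_0^h\!\!\int D|\Gamma_\xi|\le C\sqrt{h\ell}.
\end{equation}
The second bound follows from the first by the Cauchy--Schwarz inequality on dyadic intervals.

\paragraph{Step 3: the modulus of continuity of $q$.} Let $\omega(r)$ be the supremum of $|q(\tau,\xi)-q(\tau,\xi')|$ over all $\tau$ and all $|\xi-\xi'|\le r$. It is subadditive. Take $r\le\Lambda^{-3}$, $|\xi_1-\xi_2|\le r$ and $h=\Lambda^4r^2$.

Suppose that $\tau_0\ge h$. Subtract from $q(\tau_0-h,\cdot)$ the midpoint of its range on the interval of length $\Lambda^3r=\Lambda\sqrt h$ centered at $\xi_1$. Then \eqref{duh}, \eqref{tail}, \eqref{tv} and \eqref{ent} give
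\[
|q(\tau_0,\xi_1)-q(\tau_0,\xi_2)|\le\big(1-\epsilon+Ce^{-c\Lambda^2}\big)\omega(\Lambda^3r)+C\sqrt{h\ell}.
\]
If $\tau_0<h$, we apply \eqref{duh} from time $0$. Since $q(0,\cdot)$ is Lipschitz, the difference is then at most $C\sqrt{h\ell}$. In both cases,
\[
\omega(r)\le(1-\epsilon/2)\,\omega(\Lambda^3r)+\Lambda^3r .
\]
Iteration gives $\omega(\Lambda^{-3i})\le Ce^{-\epsilon i/2}$. Put $m=\lceil2/\epsilon\rceil\le C\Lambda\ell$, $h_0=1/\Lambda$, and $h_i=\Lambda^{-6mi}$ for $i\ge1$. Then $\omega(\sqrt{h_i})\le Ce^{-i}$ for all $i\ge0$.

\paragraph{Step 4: the coupling term.} For a constant $q_0$, the equations for $q$ and $\Gamma$ give
\[
\frac{d}{dh}\int(q-q_0)^2\Gamma=2\int D(q_\xi^2+g_1q_\xi)\Gamma+2\int Dg_1(q-q_0)\Gamma_\xi .
\]
Integrate over $[0,h]$ with $h\le1$, and take $q_0=q(\tau_0-h,\xi_0)$. By \eqref{tail} and \eqref{ent},
\[
\int_0^h\!\!\int Dq_\xi^2\Gamma\le C\omega(\sqrt h)^2+C\sqrt{h\ell}.
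\]
For $h\le h_i$ the right side is at most $Ce^{-2i}$. Apply the Cauchy--Schwarz inequality and \eqref{ent} on each interval $[h_{i+1},h_i]$. This gives
\begin{equation}\label{couple}
\int_0^{h_0}\!\!\int D|q_\xi||\Gamma_\xi|\le C\sum_{i\ge0}e^{-i}\sqrt{m\ell}\le C\Lambda^{1/2}\ell .
\end{equation}

\paragraph{Step 5: conclusion.} With the weight $\varpi=e^{-|\xi-\xi_0|}$, integration by parts gives
\[
\frac d{d\tau}\int q^2\varpi\le C-\int Dq_\xi^2\varpi,\qquad\frac d{d\tau}\int Q^2\varpi\le C\int(1+Q^2+Dq_\xi^2)\varpi .
\]
By Gronwall's lemma, $\int Q^2\varpi\le C$ on $[0,T]$.

Now use \eqref{duh} for $Q$ with $h=\min\{h_0,\tau_0\}$. If $h=\tau_0$, the first term vanishes. Otherwise we split it at $|\xi-\xi_0|=1$. By \eqref{l2} and \eqref{tail}, it is at most $C\Lambda^{3/4}+Ce^{-\Lambda/8}\|Q\|_\infty$ in absolute value. The second term is controlled by \eqref{ent} and \eqref{couple}. Altogether,
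\[
|Q(\tau_0,\xi_0)|\le C\Lambda^{3/4}+C\Lambda^{1/2}\ell+C\sqrt{\ell/\Lambda}\,\big(1+\|Q\|_\infty\big).
\]
Taking the supremum over $(\tau_0,\xi_0)$ and absorbing the last term proves the lemma.

\end{appendices}

\end{document}
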